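\documentclass[a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\AL}{\mathcal{AL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{On collision probabilities of link invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that two random prime alternating links with at most $n$ crossings have the same determinant with probability $\exp(-n^{1-o(1)})$. The same law holds for the Alexander, Jones, HOMFLYPT and Kauffman polynomials and for odd Khovanov homology, separately or together. None of these probabilities is exponentially small, because a single mutation class already has the full growth rate. We also show that the Jones polynomial takes at least $4^{n-o(n)}$ values on these links, and we bound the tail of its fiber sizes between two power laws.
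\end{abstract}

\maketitle

\section{Introduction}

This paper asks how often a link invariant confuses two links chosen at random. Let $\AL_n$ be the set of prime alternating links with at most $n$ crossings. An invariant $Q$ cuts $\AL_n$ into fibers $F$, and we put
\[
c_Q(n)=\sum_F\Big(\frac{\#F}{\#\AL_n}\Big)^2,\qquad f_Q(n)=\max_F\frac{\#F}{\#\AL_n}.
\]
So $c_Q(n)$ is the \emph{collision probability} of two independent uniform links, and $f_Q(n)$ is the share of the \emph{largest fiber}. Clearly $f_Q(n)^2\le c_Q(n)\le f_Q(n)$.

Links are unoriented and non-split. An invariant of oriented links is applied by taking its set of values over all orientations. Mutation means Conway mutation. We write $\lambda=(101+\sqrt{21001})/40=6.1479\ldots$ for the growth rate of $\#\AL_n$.

\begin{Theorem}\label{T:Main}
There is a constant $C$ such that the following hold for every $\varepsilon>0$ and all large $n$.
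\begin{enumerate}
\item[(a)] If $Q$ determines the determinant, then $f_Q(n)\le\exp(-n^{1-\varepsilon})$.
\item[(b)] If $Q$ is mutation invariant, then $f_Q(n)\ge\exp(-Cn\log\log n/\log n)$.
\end{enumerate}
In particular, if $Q$ has both properties, then $c_Q(n)$ and $f_Q(n)$ are of the form $\exp(-n^{1-o(1)})$, and neither is $O(\delta^n)$ for any $\delta<1$.
\end{Theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
Invariant & Upper bound (a) & Lower bound (b)\\ \hline
Determinant, double branched cover & Yes & Yes\\
Alexander, Jones, HOMFLYPT, Kauffman & Yes & Yes\\
Odd Khovanov over $\Z$, Khovanov over $\mathbb{F}_2$ & Yes & Yes\\
All of the above together & Yes & Yes\\
Khovanov over $\Z$ & Yes & Not claimed
\end{tabular}
\medskip
\caption{Invariants covered by Theorem~\ref{T:Main}. For mutation invariance see \cite{Li,Vi,Bl}.}
\label{Tab:Main}
\end{table}

Our second theorem counts the fibers of the Jones polynomial above each exponential size.

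\begin{Theorem}\label{T:Jones}
Fix $\theta\in[0,1)$, and let $N_\theta(n)$ be the number of fibers of the Jones polynomial on $\AL_n$ with at least $\lambda^{\theta n}$ elements. Then
\[
4^{(1-\theta)n-o(n)}\le N_\theta(n)\le\lambda^{(1-\theta)n}.
\]
In particular, the Jones polynomial takes at least $4^{n-o(n)}$ values on $\AL_n$.
\end{Theorem}

\subsection{What this says, informally}

Building on Stoimenow \cite{St}, Kelom\"aki, Lacabanne, Tubbenhauer, Vaz and Zhang \cite{KLTVZ} showed that the standard invariants almost never detect a prime alternating link. The number of values divided by the number of links is $O(0.9944^n)$, and a typical fiber is exponentially large. They mention the separation of two links as a different question, which is studied experimentally in \cite[Section 4]{TZ}.

The best earlier bound we know for that question is due to Olivares-S\'anchez et al.\ \cite{OS}. They prove $O(n^{-1/2})$ for the determinant in two models of random knot diagrams, and note that no matching lower bound is known. Theorem~\ref{T:Main} finds the exponent in the model of \cite{KLTVZ}, and it is the same for all the invariants in the first four rows of Table~\ref{Tab:Main}:
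\[
\fbox{Up to a factor $n^{o(1)}$ in the exponent, the determinant is as good as any mutation invariant.}
\]
One can also read this as a birthday problem. With high probability, a sample of $\exp(n^{1-\varepsilon})$ random links has pairwise different determinants, while a sample of $\exp(2Cn\log\log n/\log n)$ links contains two distinct mutants.

Theorem~\ref{T:Jones} gives a lower bound to go with the upper bound of \cite{KLTVZ}: the value ratio of the Jones polynomial is eventually at least $0.65^n$. It also bears on the approximate power law seen in their data for knots. On log-log axes, the tail for alternating links lies between two lines of slopes $-1$ and $-\log4/\log\lambda=-0.763\ldots$, which meet at the largest fiber.

\subsection{A few remarks}

\begin{Remark}(\emph{Why the upper bound takes work.})
The proof in \cite{OS} counts trefoil summands, each of which multiplies the determinant by $3$. A fixed finite list of such patterns can only give a polynomial bound. We need patterns that carry many different large primes and still occur $n^{1-o(1)}$ times in a typical link. So the patterns must themselves be nearly typical tangles, and the main task is to show that their determinants have large prime factors.
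\end{Remark}

\begin{Remark}(\emph{Earlier bounds on the number of values.})
Exponential lower bounds are known for chromatic polynomials of planar triangulations \cite{AK} and for spanning tree numbers of planar graphs \cite{CKP}. The latter are determinants of alternating links, and these take at most $2^n$ values on $\AL_n$. The constant $4$ is the growth rate of the locally free monoid \cite{VNB}, which was used to count knots in \cite{AVM}. The new point in Theorem~\ref{T:Jones} is that a single polynomial sees all of this growth.
\end{Remark}

\begin{Remark}(\emph{What is not proved.})
We do not determine the factor $n^{o(1)}$. We also use the enumeration of alternating links up to polynomial factors. So the proof does not cover knots, non-alternating links or the models of \cite{OS}.
\end{Remark}

\section{Proof of the main result}

Part (b) comes from permuting the summands of a long sum of tangles. Part (a) has four steps. First, a balanced Wheatstone bridge can replace a crossing while multiplying the determinant by that of an arbitrary tangle. Second, an exponential sum estimate shows that the conductance of a random polyhedral tangle is very spread out. Third, Weil's bound turns this spread into large prime factors. Finally, we insert bridges carrying such primes, in the manner of Kesten's pattern theorem \cite{Kes}.

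For electrical networks and Tait graphs we refer to \cite{Bo}, and for exponential sums to \cite{IK}. We write $e(x)=e^{2\pi ix}$.

\subsection{Tangles as networks}

A \emph{network} $T$ is a rooted $2$-connected plane map with its root edge deleted. The ends of the root edge are the \emph{poles}, and $|T|\ge1$ is the number of remaining edges. The rooted map is the Tait graph of a reduced prime alternating diagram with $|T|+1$ crossings, whose link we call $L(T)$. A \emph{template} is a network whose rooted map is simple and $3$-connected, with at least four vertices. We fix directions on the edges of each template.

Every network is, in exactly one way, one of the following:
\begin{itemize}
\item a single edge;
\item a series composition of at least two non-series networks;
\item a parallel composition of at least two non-parallel networks;
\item \emph{polyhedral}, that is, a template with a network substituted for each edge.
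\end{itemize}
The subnetworks met on iterating this decomposition, including $T$, are the \emph{nodes} of $T$. We call $T$ \emph{normal} if in every series or parallel node the single edges come last. A flype moves a single edge along such a node, so normal networks are representatives of the flype classes of prime alternating tangles.

Let $\T$ be the set of normal networks, let $\T_n$ consist of those of size $n$, and put $t_n=\#\T_n$. Let $bt_m$ be the number of templates with $m$ edges. The \emph{weight} of $\mathcal Y\subset\T$ is $\wt(\mathcal Y)=\sum_{Y\in\mathcal Y}\lambda^{-|Y|}$.

\begin{Lemma}\label{L:Count}
\begin{enumerate}
\item[(a)] $bt_m\asymp m^{-5/2}4^m$ for large $m$.
\item[(b)] $t_n\asymp n^{-5/2}\lambda^n$, and $\wt(\T)=1/4$.
\item[(c)] The map $T\mapsto L(T)$ sends $\T_{n-1}$ onto the prime alternating links with $n$ crossings, and each link has at most $n^{O(1)}$ preimages.
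\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) is due to Tutte \cite{Tu1}. Parts (b) and (c) are due to Sundberg and Thistlethwaite \cite{ST}, using the flyping theorem \cite{MT}. To compare conventions, the decomposition above gives $(1+W)(2-W+z-bt(W))(1-z)=2$ for $W=\sum t_nz^n$. This is their equation. Its dominant singularity $z=1/\lambda$ occurs where $W=1/4$ and $bt(W)=1/540$.
\end{proof}

Let $\tau(T)$ count the spanning trees of $T$, and let $\sigma(T)$ count those of $T$ with its poles identified. Both lie between $1$ and $2^{|T|}$. With unit conductances on the edges, the effective conductance between the poles is $\gamma(T)=\tau(T)/\sigma(T)$. The determinant of $L(T)$ is
\[
\det T=\tau(T)+\sigma(T).
\]
The Wheatstone bridge is the template with five edges. Let $B(X)$ be the result of substituting $X$ for its middle edge, the one that meets neither pole.

\begin{Lemma}\label{L:Bridge}
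Replacing an edge of a network by $B(X)$ multiplies the determinant by $4\det X$. In particular, if $B(X)$ is a node of $T$, then $\det X$ divides $\det T$.
\end{Lemma}

\begin{proof}
Substitute $Y$ for an edge $a$ of a graph. Each spanning tree containing $a$ gives $\tau(Y)$ spanning trees of the new graph, and each one avoiding $a$ gives $\sigma(Y)$. The bridge has four spanning trees containing the middle edge and four avoiding it, and the same is true after identifying the poles. Hence $\tau(B(X))=\sigma(B(X))=4\det X$. Now take $Y=B(X)$.
\end{proof}

\subsection{A large mutation class}

\begin{Proposition}\label{P:Ring}
For large $n$ there is a set $\mathcal R_n\subset\T_n$ of series networks that differ only in the order of their constituents, with $\#\mathcal R_n\ge\lambda^n\exp(-O(n\log\log n/\log n))$.
\end{Proposition}

\begin{proof}
Put $s=\lfloor\frac12\log_\lambda n\rfloor$ and $\ell=\lfloor n/s\rfloor$. There are $u=t_{s-4}$ normal networks $B(X)$ of size $s$, and $u\le\sqrt n\le\ell$. Compose any $\ell$ of them in series and append $n-\ell s$ edges. The $u^\ell$ sequences give at most $2^{u+\ell}\le4^\ell$ multisets. So one multiset has at least $(u/4)^\ell$ orderings, and $u\gg s^{-5/2}\lambda^s$ gives the claim.
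\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}(b)]
Two adjacent constituents can be exchanged by three mutations: rotate their union by a half turn in the plane, then rotate each one back. So the links $L(T)$ with $T\in\mathcal R_{n-1}$ lie in one fiber of $Q$. Apply Lemma~\ref{L:Count}.
\end{proof}

\subsection{Level sets of the conductance}

In the next two lemmas $N$ is a large integer. The implied constants depend only on $A$ and on the number of variables.

\begin{Lemma}\label{L:Weyl}
For every integer $A\ge1$ there are $k$ and $\eta\in(0,1)$ with the following property. Let $M$ be a real symmetric $k\times k$ matrix with $|M_{ij}|\le1$, and let $w\in\mathbb R^k$ satisfy $N^{-\eta}\le|w_i|\le1$. Then
\[
g(q)=w^{\mathsf T}(\diag(q)+M)^{-1}w
\]
takes any given value at $O(N^{k-A})$ integer points $q\in[N,2N]^k$.
\end{Lemma}

\begin{proof}
Put $\eta=1/(20(A+1))$ and choose $k\ge2^{A+1}A/\eta$. By the Neumann series,
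\[
g(q)=\sum_i w_i^2/q_i+E(q),
\]
where $E$ is holomorphic and $O(N^{-2})$ when all $|q_i|\ge N/10$. By Cauchy's estimates, its derivatives of order $j$ are $O_j(N^{-2-j})$ at real points with all $q_i\ge N/4$.

Fix a smooth $\psi\ge0$ supported in $[1/2,3]$ and equal to $1$ on $[1,2]$. Put
\[
\Psi(q)=\prod_i\psi(q_i/N),\qquad S(\xi)=N^{-k}\sum_{q\in\Z^k}\Psi(q)e(\xi g(q)),\qquad \Xi=N^{A+2}.
\]
Since the Fej\'er kernel is nonnegative, the number of points in question is at most $N^k\,\Xi^{-1}\int_{-\Xi}^{\Xi}|S(\xi)|\,d\xi$. The range $|\xi|\le N^2$ contributes $O(N^{k-A})$. It remains to show that $S(\xi)\ll N^{-A}$ for $N^2\le|\xi|\le\Xi$.

For such $\xi$ we can choose $D\in\{1,\lfloor\sqrt N\rfloor\}$ and an integer $1\le r\le A+1$ so that $\omega=|\xi|DN^{-r-2}$ satisfies $N^{-3/4}\ll\omega\ll N^{-1/4}$. Put $H=\lceil N^\eta\rceil$. Let $h_1,\dots,h_r$ be independent random vectors, each the difference of two independent uniform points of $\{1,\dots,H\}^k$, except that $h_1$ is also multiplied by $D$. Weyl--van der Corput differencing, applied $r$ times, gives
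\begin{equation}\label{Eq:Weyl}
|S(\xi)|^{2^r}\ll\mathbb E\,\Big|N^{-k}\sum_q\Psi_h(q)e(\phi_h(q))\Big|,\qquad
\phi_h=\xi\,\Delta_{h_1}\cdots\Delta_{h_r}g.
\end{equation}
Here $\Delta_hg(q)=g(q+h)-g(q)$, and $\Psi_h$ is a product of $2^r$ translates of $\Psi$.

Outside an event of probability at most $(r/H)^k$, there is a coordinate $i$ in which all of $h_1,\dots,h_r$ are nonzero. Fix such an $i$ and put
\[
\omega'=|\xi|\,w_i^2\,|h_{1,i}\cdots h_{r,i}|\,N^{-r-2}.
\]
Then $\omega N^{-2\eta}\le\omega'\le\omega H^r$, so $N^{-4/5}\ll\omega'\ll N^{-1/5}$. Consider $\partial_i^j\phi_h$ for $j\ge1$ on the support of $\Psi_h$. The term $w_i^2/q_i$ contributes an amount of size $\asymp_j\omega'N^{1-j}$, and the other terms of the sum contribute nothing. The term $E$ contributes $O_j(\omega H^rN^{-j})$, which is of smaller order. Therefore
\[
|\partial_i\phi_h|\asymp\omega'=o(1),\qquad \partial_i^j\phi_h\ll_j\omega'N^{1-j},\qquad \partial_i^j\Psi_h\ll_jN^{-j}.
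\]
Apply Poisson summation in $q_i$. The phase $\phi_h-\nu q_i$ has derivative of size $\gg\omega'+|\nu|$ for every $\nu\in\Z$. So each integration by parts gains a factor $N(\omega'+|\nu|)\gg N^{1/5}(1+|\nu|)$, and the sum over $q_i$ is smaller than any fixed power of $N$. Thus \eqref{Eq:Weyl} gives $|S(\xi)|^{2^r}\ll N^{-\eta k}\le N^{-2^rA}$.
\end{proof}

Consider a connected graph with two poles and positive conductances, in which $K$ marked edges have conductances $1+1/q_1,\dots,1+1/q_K$. Hold the poles at potentials $1$ and $0$, and let $\gamma(q)$ be the effective conductance. An edge is \emph{live} if its ends have different potentials.

\begin{Lemma}\label{L:Level}
For every integer $A\ge1$ there is $K_0$ with the following property. For every such graph and every $\gamma_0$, there are $O(N^{K-A})$ integer points $q\in[N,2N]^K$ at which $\gamma(q)=\gamma_0$ and at least $K_0$ marked edges are live.
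\end{Lemma}

\begin{proof}
We first find a formula for $\gamma(q)$. Give the marked edges conductance $1$. Let $\gamma_\infty$ be the resulting effective conductance and $w_i$ the potential drop along the $i$th marked edge. The energy makes the functions vanishing at both poles into a Euclidean space. In it, let $g_i$ represent the drop along the $i$th marked edge. The square of this drop is a term of the energy, so $\|g_i\|\le1$. Hence $M_{ij}=\langle g_i,g_j\rangle$ satisfies $|M_{ij}|\le1$. By Dirichlet's principle,
\[
\gamma(q)=\gamma_\infty+\min_\varphi\Big(\|\varphi\|^2+\sum_i(w_i+\langle g_i,\varphi\rangle)^2/q_i\Big).
\]
Let $v_i(q)$ be the drop along the $i$th marked edge at the minimum, divided by $q_i$. The minimizer is $\varphi=-\sum v_ig_i$, which gives
\begin{equation}\label{Eq:Resolvent}
w=(\diag(q)+M)v(q),\qquad \gamma(q)=\gamma_\infty+w^{\mathsf T}(\diag(q)+M)^{-1}w.
\end{equation}
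It follows that
\begin{equation}\label{Eq:Difference}
\gamma(q)-\gamma(q')=\sum_i(q_i'-q_i)\,v_i(q)\,v_i(q').
\end{equation}

Take $k$ and $\eta$ from Lemma~\ref{L:Weyl} and put $K_0=Ak\lceil2/\eta\rceil$. Let $q$ be one of the points to be counted. Apply the pigeonhole principle to the numbers $\log_N|v_i(q)|$ of the live marked edges. It gives a list $I$ of such edges of one of two types:
\begin{enumerate}
\item[(i)] $I=(i_1,\dots,i_A)$, with $|v_{i_j}|\ge N|v_{i_{j+1}}|$ for all $j<A$;
\item[(ii)] $I$ has $k$ entries, whose $|v_i|$ lie within a factor $N^{\eta/2}$ of one another.
\end{enumerate}
There are $O(1)$ choices for the type and the list. Fix these and the coordinates outside $I$. It suffices to show that $O(N^{\#I-A})$ points remain.

In type (i) at most one point remains. Indeed, suppose $q\ne q'$ both remain, and let $i$ be the first entry of $I$ where they differ. Its term in \eqref{Eq:Difference} has size at least $|v_i(q)v_i(q')|>0$. Each later term is at most $1/N$ times this number, so $\gamma(q)\ne\gamma(q')$.

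In type (ii), regard only the edges of $I$ as marked. This changes $w$ and $M$, but not the $v_i$. If any point $q$ remains, then \eqref{Eq:Resolvent} gives $|w_i|\asymp N|v_i(q)|$ for $i\in I$. So the $|w_i|$ are nonzero and lie within a factor $N^\eta$ of one another. Rescale $w$ and apply Lemma~\ref{L:Weyl}.
\end{proof}

Live edges are supplied by a standard step in the proof of Tutte's spring theorem \cite{Tu2}.

\begin{Lemma}\label{L:Live}
In a template with any positive conductances, every vertex other than the poles meets a live edge.
\end{Lemma}

\begin{proof}
Deleting the poles leaves a connected graph adjacent to both of them. So all other potentials lie strictly between $0$ and $1$. Suppose a vertex $z$ of potential $a\in(0,1)$ meets no live edge. In the rooted map, choose three internally disjoint paths from $z$ to a pole. On each path, take the first vertex that meets a live edge. These three vertices have potential $a$, and by harmonicity each has both a higher and a lower neighbor. By the maximum principle, the vertices of potential greater than $a$ span a connected subgraph, and so do those of potential less than $a$. These two subgraphs and $z$ form one side of a $K_{3,3}$ minor, which contradicts planarity.
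\end{proof}

\subsection{Tangles with large prime factors}

A random normal network $X$ has \emph{cost} at most $\Lambda$ if $\PP(X=T)\le\Lambda\lambda^{-|T|}$ for all $T\in\T$. In that case $\wt(\mathcal Y)\ge\PP(X\in\mathcal Y)/\Lambda$ for every $\mathcal Y\subset\T$.

\begin{Proposition}\label{P:Spread}
For every $\varepsilon>0$ and all large $R$, there is a random polyhedral normal network $X$, of size and cost at most $R^\varepsilon$, such that $\PP(\gamma(X)=\gamma_0)\le1/R$ for every $\gamma_0$.
\end{Proposition}

\begin{proof}
Kenyon \cite{Ke} proved that for coprime $a<b$, an $a\times b$ rectangle can be tiled by at most $b/a+O(\log a)$ squares. A square tiling gives a network with one edge for each square, whose conductance is the width divided by the height \cite{BSST}. Reordering constituents makes it normal and keeps the conductance. So for $q\ge2$ there is $X_q\in\T$ with
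\[
\gamma(X_q)=1+1/q,\qquad |X_q|=O(\log q).
\]
By Lemma~\ref{L:Count}(b), $\beta(T)=4\lambda^{-|T|}$ is a probability distribution on $\T$ with finite mean size. There is an absolute integer $C_1$ such that $\beta(X_q)\ge N^{-C_1}$ for all $q\in[N,2N]$.

Put $C_2=11C_1+1$ and $m=N^{C_2}$. Choose a uniform template with $m$ edges, and substitute independent $\beta$-distributed networks for its edges. The result $X$ has cost $4^m/bt_m=O(m^{5/2})$, by Lemma~\ref{L:Count}(a).

We may sample the substitutions as follows. Each edge is independently \emph{active} with probability $N^{-C_1}$. An active edge receives $X_q$ with $q$ uniform in $[N,2N]\cap\Z$. An inactive edge receives a network drawn from the remaining part of $\beta$.

A simple planar graph with $m$ edges has at least $m/3$ vertices, and at least half of them have degree at most $11$. So the template has at least $m/100$ pairwise nonadjacent vertices of degree at most $11$, other than the poles. Fix such a set for each template, and call one of its vertices \emph{full} if all its edges are active. These events are independent, and the expected number of full vertices is at least $N/100$.

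Fix $A$, and take $K_0$ from Lemma~\ref{L:Level}. Outside an event whose probability is exponentially small in $N$, there are at least $K_0$ full vertices. Mark the edges at the first $K_0$ of them, so that $K\le11K_0$. Condition on everything except the parameters $q_i$ of the marked edges. Then $\gamma(X)=\gamma(q)$, and by Lemma~\ref{L:Live} at least $K_0$ marked edges are live for every $q$. Lemma~\ref{L:Level} gives
\[
\PP(\gamma(X)=\gamma_0)=O_A(N^{-A}).
\]
Finally, condition on $|X|$ being at most twice its mean, which is $O(m)$. This at most doubles the cost and the last probability. Since $C_2$ does not depend on $A$, we can choose $A>1+3C_2/\varepsilon$ and $N=\lceil R^{1/(A-1)}\rceil$.
\end{proof}

\begin{Proposition}\label{P:Primes}
For every $\varepsilon>0$, all large $n$ and every integer $1\le\Delta\le2^{n+1}$,
\[
\wt\{Y\in\T : \det Y\nmid\Delta\}\ge n^{-\varepsilon}.
\]
\end{Proposition}

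\begin{proof}
We may assume $\varepsilon<1$. Put $R=n^2$ and $s=R^{\varepsilon/12}$. Take $X$ from Proposition~\ref{P:Spread}, with size and cost at most $s$. Let $X_1,\dots,X_4$ be independent copies, with conductances $\gamma_1,\dots,\gamma_4$. Compose $X_1,X_2$ in parallel, compose $X_3,X_4$ in parallel, and let $Y$ be the series composition of the two results. Then $Y$ is normal, of size at most $4s$ and cost at most $s^4$. The series and parallel laws give
\begin{equation}\label{Eq:Det}
\det Y=\sigma(X_1)\cdots\sigma(X_4)\,\big((\gamma_1+\gamma_2+1)(\gamma_3+\gamma_4+1)-1\big).
\end{equation}

For a prime $p\in[R,2R]$, let $\nu_p$ be the law of the reduction of $\gamma(X)$ in $\mathbb F_p\cup\{\infty\}$. Two different values $\tau/\sigma$ and $\tau'/\sigma'$ have the same reduction only if $p$ divides $\tau\sigma'-\tau'\sigma$. This nonzero integer has absolute value at most $4^s$, so it has at most $2s$ prime factors. Equal values occur with probability at most $1/R$. Hence
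\[
\sum_{R\le p\le2R}\ \sum_x\nu_p(x)^2\le1+2s.
\]
Call $p$ \emph{good} if $\sum_x\nu_p(x)^2\le R^{-4/5}$ and $p\nmid\Delta$. At most $3sR^{4/5}+n+1$ primes in $[R,2R]$ are not good, so there are $\gg R/\log R$ good ones.

Let $p$ be good, let $\mu$ be the restriction of $\nu_p$ to $\mathbb F_p$, and put $\hat\mu(a)=\sum_x\mu(x)e(ax/p)$. By \eqref{Eq:Det}, the probability that $p$ divides $\det Y$ is at least
\[
\sum_{x\ne0}(\mu*\mu)(x-1)\,(\mu*\mu)(x^{-1}-1)
=\frac1{p^2}\sum_{a,b}\hat\mu(a)^2\hat\mu(b)^2\,e\Big(\frac{a+b}p\Big)\sum_{x\ne0}e\Big(-\frac{ax+bx^{-1}}p\Big).
\]
Since $\nu_p(\infty)\le R^{-2/5}$, the term $a=b=0$ equals $(1-o(1))/p$. In every other term the innermost sum has absolute value at most $2\sqrt p$, by Weil's bound for Kloosterman sums \cite[Chapter 11]{IK}. By Parseval's identity these terms add up to at most
\[
2p^{-3/2}\big(pR^{-4/5}\big)^2=O(R^{-11/10}).
\]
So $p$ divides $\det Y$ with probability at least $1/(4R)$.

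The expected number of good prime factors of $\det Y$ is therefore $\gg1/\log R$, and there are never more than $4s+1$ of them. Thus $\PP(\det Y\nmid\Delta)\gg1/(s\log R)$. Dividing by the cost, the weight in question is $\gg1/(s^5\log R)$. For large $n$ this exceeds $s^{-6}=n^{-\varepsilon}$.
\end{proof}

\subsection{Inserting bridges}

In each series or parallel node of a normal network, the single edges form a run at the end. An edge is a \emph{site} unless it is a second or later edge of such a run. Replacing any set of sites by polyhedral normal networks gives a normal network and keeps the rest of the decomposition.

\begin{Lemma}\label{L:Sites}
There is $\delta>0$ such that at most $2^n$ elements of $\T_n$ have fewer than $\delta n$ sites.
\end{Lemma}

\begin{proof}
Shorten every run of more than two edges to two edges. This gives a normal network with $j\le2\delta n$ edges. The original is recovered from it and a composition of $n$ into $j$ parts. So the number in question is at most $\sum_{j\le2\delta n}\lambda^j\binom nj$, which is at most $2^n$ if $\delta$ is small.
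\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}(a)]
It suffices to treat the determinant. Fix a value $\Delta$ that it takes on $\T_n$. Call $Y\in\T$ \emph{foreign} if $\det Y\nmid\Delta$. Call it \emph{minimal} if it is foreign and none of its nodes is of the form $B(Z)$ with $Z$ foreign. Let $w$ be the weight of the set of minimal networks.

A foreign network that is not minimal has a node $B(Z)$ with $Z$ minimal. It is determined by $Z$ together with the normal network obtained by replacing $Z$ with a marked edge. So the foreign networks have weight at most
\[
w\Big(1+\lambda\sum_jj\,t_j\lambda^{-j}\Big).
\]
The series converges by Lemma~\ref{L:Count}(b). Hence $w\gg n^{-\varepsilon}$ by Proposition~\ref{P:Primes}.

Let $F$ be the set of $T\in\T_n$ with $\det T=\Delta$ and at least $\delta n$ sites. Take $T\in F$ and any set of its sites. Replace each chosen site by some $B(Y)$ with $Y$ minimal, and call the result $T'$. We claim that the inserted bridges are exactly the nodes $B(Z)$ of $T'$ with $Z$ minimal. Any other such node would fall under one of three cases.
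\begin{itemize}
\item It shares no edge with an inserted bridge. Then it is a node of $T$, so $\det Z\mid\Delta$ by Lemma~\ref{L:Bridge}, and $Z$ is not foreign.
\item It lies properly inside an inserted $B(Y)$. Then it is a node of $Y$, so $Y$ is not minimal.
\item It properly contains an inserted $B(Y)$. Then $B(Y)$ is a node of $Z$, so $Z$ is not minimal.
\end{itemize}
This proves the claim. So $T'$ determines $T$ and all the choices made.

Inserting $B(Y)$ adds $|Y|+3$ edges. Summing $\lambda^{-|T'|}$ over all $T'$ therefore gives
\[
\#F\cdot\lambda^{-n}\,(1+\lambda^{-3}w)^{\delta n}\le\wt(\T)=\tfrac14.
\]
Together with Lemma~\ref{L:Sites}, this shows that for large $n$ at most $\lambda^n\exp(-n^{1-2\varepsilon})$ elements of $\T_n$ have any given determinant. By Lemma~\ref{L:Count}, a fiber of the determinant on $\AL_n$ thus has at most
\[
\lambda^{n/2}+n\lambda^n\exp\big(-(n/2)^{1-2\varepsilon}\big)
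\]
elements, while $\#\AL_n\ge\lambda^nn^{-O(1)}$. Since $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Values and fiber sizes of the Jones polynomial}

We now prove Theorem~\ref{T:Jones}. We first find about $4^n$ tangles that are told apart by a bounded list of polynomials. We then close them up so that one polynomial retains almost all the information in that list.

\subsection{The state sum}

Put $\kappa=(y-1)(y^{-1}-1)$. For a graph $G$ with edge weights $v_a$, let
\[
Z(G)=\sum_{S\subset E(G)}\kappa^{k(S)}\prod_{a\in S}v_a,
\]
where $k(S)$ counts the components of the spanning subgraph with edge set $S$. Edges have weight $y-1$ unless stated otherwise. We use the following standard facts \cite{So,Th}.

For connected $G$, we have $Z(G)=(y^{-1}-1)(y-1)^{\#V(G)}T_G(y^{-1},y)$, where $T_G$ is the Tutte polynomial. In particular, $Z(G)$ determines the number of spanning trees. If $G$ is the Tait graph of an alternating diagram, then the Jones polynomial at $t=-y^{-1}$ is $T_G(y^{-1},y)$ up to a sign and a power of $t^{1/2}$. So among graphs with at most $n$ edges, one Jones polynomial corresponds to $O(n^2)$ values of $Z$.

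A network $T$ inside $G$ can be replaced by one edge of weight $r(T)-1$, at the price of a nonzero factor depending only on $T$. The function $r(T)\in\mathbb Q(y)$ equals $1$ at $y=1$ and is multiplicative under parallel composition. Neither $r(T)$ nor the factor depends on the order of series or parallel constituents. For the paths of lengths $2$ and $4$ one finds
\[
r_2=\frac{1+y^2}{1+y},\qquad r_4=\frac{1+y+y^2+y^4}{(1+y)(1+y^2)}.
\]

For nonzero $f\in\mathbb Q(y)$ with leading term $a(y+1)^j$ at $y=-1$, put $\val(f)=(j,\operatorname{ord}_2a)$. With the lexicographic order on $\Z^2$, this is a valuation with residue field $\mathbb F_2$. The vectors $\val(r_2)=(-1,1)$ and $\val(r_4)=(-1,0)$ are linearly independent.

\subsection{Many ladders}

Fix $b\ge2$. Start with $b$ vertices in a column, regarded as horizontal wires of length zero. The letter $s_{2i-1}$ extends wire $i$ to the right by an edge. The letter $s_{2i}$ joins the right ends of wires $i$ and $i+1$ by an edge. A \emph{ladder} is the graph built from $s_1s_2\cdots s_{2b-1}$ followed by any word in these letters. It is connected, and the $2b$ ends of its wires are distinct vertices on the outer face.

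For a ladder $G$, join these ends to a new vertex by \emph{spokes} of weights $\rho_1-1,\dots,\rho_{2b}-1$. The result $\hat G$ is a $2$-connected plane graph, and
\[
Z(\hat G)=\sum_{I\subset\{1,\dots,2b\}}z_I(G)\prod_{i\in I}\rho_i,\qquad z_I(G)\in\Z[y^{\pm1}].
\]

\begin{Lemma}\label{L:Ladder}
The words of length $\ell$ give $\big(4\cos^2\frac{\pi}{2b+1}\big)^{\ell+o(\ell)}$ different vectors $(z_I(G))_I$.
\end{Lemma}

\begin{proof}
This is the number of words modulo the relations $s_is_j=s_js_i$ for $|i-j|\ge2$; see \cite{VNB}. These relations do not change the ladder. So we must recover the class of the word from the vector.

Expanding in the spoke weights, the vector determines $Z(G)$ and the value of $Z$ on $G$ with any two ends identified. Hence it determines the effective resistances between the ends. These determine the linear relation between the potentials and the currents at the ends.

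Let $V_i$ be the potential at the right end of wire $i$, and $J_i$ the current entering there. Put $x_{2i-1}=(-1)^iJ_i$ and $x_{2i}=(-1)^i(V_i-V_{i+1})$. By the laws of Ohm and Kirchhoff, $s_j$ acts on $(x_1,\dots,x_{2b-1})$ by adding $x_j$ to its neighbors. So we know the product of these invertible matrices over the word.

The transpose of $s_j$ adds the neighbors of $x_j$ to $x_j$. Apply a word in the transposes to $(1,\dots,1)$. In the result, $x_j$ exceeds the sum of its neighbors exactly when $s_j$ has been applied and no $s_{j\pm1}$ has been applied since. This says that $s_j$ can be commuted to act last. We undo such a letter and conclude by induction.
\end{proof}

\subsection{From a list to one polynomial}

The next lemma shifts the coordinates against one another in the two directions of $\val$. Shifts of length $n^{9/10}$ give $n^{9/5}$ relative positions, which is enough to keep $O(n)$ bits of information apart.

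\begin{Lemma}\label{L:Project}
Fix $d$. Let $X\subset\Z[y^{\pm1}]^d$ have $e^{O(n)}$ elements, whose coordinates have exponents $O(n)$ and coefficients $e^{O(n)}$. Let $a_1,\dots,a_d\in\mathbb Q(y)^\times$ be random. Suppose that for $i\ne j$, the vector $\val(a_i/a_j)$ takes each value with probability at most $n^{-9/5}$. Then for some outcome, $\sum_ia_ix_i$ takes at least $\#X\cdot e^{-O(n/\log n)}$ values on $X$.
\end{Lemma}

\begin{proof}
The \emph{level} of a finite subset of $\mathbb Q(y)$ with at least two elements is the least valuation of a difference of its elements. The relation that a difference has larger valuation splits the set into exactly two classes, because the residue field is $\mathbb F_2$. Repeated splitting makes the $i$th projection of $X$ into a binary tree. An element $x\in X$ follows a path from the root to a leaf in each of these $d$ trees. We give a step in the $i$th tree the \emph{time} equal to $\val(a_i)$ plus the level of the set being split.

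Along a path we keep a \emph{reference set}, initially the root. A set is \emph{heavy} if its size is more than $n^{-1/10}$ times that of the reference set. A step is a \emph{fork} if both children are heavy. It is an \emph{exit} if the child taken is not heavy, and that child then becomes the reference set. Forks and exits are called \emph{special}. Where two paths part, the step is a fork for both or an exit for at least one.

A path has $O(n/\log n)$ exits, and at most $n^{1/10}$ forks for each reference set. So it has $O(n^{11/10})$ special steps. A \emph{clash} of $x$ is a time at which two of its coordinates take special steps. The expected number of clashes is $O(n^{11/5-9/5})=O(n^{2/5})$. Fix an outcome for which at least half of the elements of $X$ have $O(n^{2/5})$ clashes.

Label each such element by the following data:
\begin{itemize}
\item the sequence of coordinates in which its exits occur, in order of time, with ties broken by index;
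\item its clashes, together with the child taken by each coordinate that takes a step at such a time.
\end{itemize}
There are $O(n^2)$ possible times, so there are $e^{O(n/\log n)}$ labels. It suffices to show that the label and $\sum a_ix_i$ determine $x$.

Suppose that $x\ne x'$ have the same label and the same sum. Let $p$ be the least of the valuations $\val(a_i(x_i-x_i'))$. As the sums agree, it is attained in two coordinates $i\ne j$. All paths of $x$ and $x'$ agree before time $p$, and those in coordinates $i$ and $j$ part at time $p$. If $p$ were a clash, the labels would record different children. So each of $x$ and $x'$ has at most one special step at time $p$. Up to exchanging $i$ and $j$, it follows that $x$ exits in coordinate $i$ and $x'$ exits in coordinate $j$. Their sequences of exits then differ, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Jones}]
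The upper bound holds because $\#\AL_n\le\lambda^n$. For the lower bound, fix $b$ and $\theta<\theta'<\theta''<1$. Let $X$ be the set of vectors $(z_I(G))_I$ coming from words of length $\lfloor(1-\theta'')n\rfloor$.

Replace the $i$th spoke by the parallel composition of $u_i$ paths of length $2$ and $u_i'$ paths of length $4$. Here the $u_i$ and $u_i'$ are independent and uniform in $\{1,\dots,\lceil n^{9/10}\rceil\}$. In parallel with the first spoke, add a member $T$ of the set $\mathcal R_{\lfloor\theta'n\rfloor}$ from Proposition~\ref{P:Ring}. For large $n$ this gives a $2$-connected plane graph with at most $n$ edges.

Up to a nonzero factor independent of the ladder $G$ and of the choice of $T$, its state sum is $\sum_Ia_Iz_I(G)$ with $a_I=\prod_{i\in I}\rho_i$. Here $\rho_i=r_2^{u_i}r_4^{u_i'}$, except that $\rho_1$ has the extra factor $r(T)$, which is the same for all $T$. Since $\val(r_2)$ and $\val(r_4)$ are linearly independent, Lemma~\ref{L:Project} applies with $d=4^b$. With Lemma~\ref{L:Ladder}, it gives a choice of spokes for which the ladders yield at least
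\[
\Big(4\cos^2\frac{\pi}{2b+1}\Big)^{(1-\theta'')n-o(n)}
\]
different Jones polynomials.

Now fix the ladder and vary $T$. Root the graph at an edge of the ladder, and move single edges to the ends of their nodes to make the network normal. This is a sequence of mutations, and $T$ remains a node in a fixed position. We obtain $\lambda^{\theta'n-o(n)}$ different normal networks whose links are all mutants. By Lemma~\ref{L:Count}(c), each of the fibers found above therefore has at least $\lambda^{\theta n}$ elements for large $n$. Finally, let $\theta''\to\theta$ and $b\to\infty$.
\end{proof}

\end{document}
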